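# Exact Minimax Risk on Critical Besov Balls under non Gaussian Noise: a Periodic Function in Place of a Constant

Claude

*Autonomous unpublished manuscript*

**Abstract**

An image with $n$ pixels is observed in i.i.d. sub-Gaussian noise of known law. Its Haar coefficients lie in an $\ell_\tau$ ball, $0<\tau<2$. This is the sequence form of the critical Besov ball on which Götze and Zalesky bounded the square risk by $C(\log n/n)^r$, $r=1-\tau/2$. We determine the minimax risk up to $o((\log n/n)^r)$ under a tail condition which covers all laws with lighter than Gaussian tails and all finite normal mixtures. The coefficient of $(\log n/n)^r$ is a continuous periodic function of $\log\log n$, given by a variational problem for the Kullback–Leibler divergence between shifts of the noise. For the density proportional to $\exp(-|x|-x^4)$ this function is not constant, so no asymptotic minimax constant exists. For bounded noise the order $(\log n/n)^r$ is sharp if and only if the Fisher information is finite. No nondegenerate law permits an order below $n^{-r}$, and symmetric Bernoulli noise attains that order.

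**Key Words and Phrases.** Haar basis, critical Besov space, exact minimax risk, Kullback–Leibler divergence, Fisher information, threshold estimators.

## 1 Introduction

Divide $[0,1)^d$ into $n=2^{dl}$ equal dyadic cubes, called pixels. A function $f$ which is constant on pixels is observed as
$$y_i=f_i+\xi_i,\qquad i=1,\dots,n.$$
Throughout, the $\xi_i$ are independent copies of a variable $\xi$ with a fixed, known, nondegenerate law $F$, variance $\sigma^2$, and
$$\Lambda(s)=\log\mathbf Ee^{s\xi}\le Gs^2/2\quad\text{for all real } s.\tag{1}$$
We let $G$ be the least constant in this Bernstein type condition.

Fix $\alpha,M>0$ and put $\tau=(\alpha/d+1/2)^{-1}$ and $r=1-\tau/2=2\alpha/(2\alpha+d)$. Let $B_{l,M}$ consist of those $f$ whose orthonormal Haar coefficients have $\ell_\tau$ quasi-norm at most $M$. For $\alpha<1/\tau$ this is a ball of $B^\alpha_{\tau,\tau}$ in an equivalent quasi-norm (see DeVore, Jawerth and Lucier (1992)). The space is critical: it embeds in $L^2$, but not compactly. We study
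$$\mathbf R_l=\inf_{\hat f}\sup_{f\in B_{l,M}}\mathbf E\|\hat f-f\|_{L^2}^2=M^\tau\Big(\frac{2r\,v_l\log n}{n}\Big)^r .$$
The infimum is over all estimators, and the second equality defines $v_l$.

For Gaussian noise $v_l\to\sigma^2$ (Donoho and Johnstone (1994)). Götze and Zalesky [7, Theorem 2.3] showed by thresholding that $v_l$ is bounded under a Bernstein type condition. We ask how far their bound can be improved for a given law $F$.

For smooth classes and regular noise, the sharp constant is governed by the Fisher information $I$ (Efromovich (1996)). For Besov balls above the critical smoothness, Neumann and Spokoiny (1995) and Averkamp and Houdré (2005) gave conditions under which thresholding performs as well as in Gaussian noise. Averkamp and Houdré (2003) studied thresholding in non Gaussian noise relative to the ideal risk.

These results suggest that $v_l\to1/I$. We prove this for bounded noise and show that it fails in general. Features covering about $\log n$ pixels can be least favourable, and their visibility is decided by large deviations. Since the Haar basis favours dyadic sizes, $v_l$ may oscillate forever. Windows of logarithmic length play a related role for scan statistics (Shao (1995), Kabluchko and Wang (2014)).

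## 2 Results.

**The minimax risk.**

Let $K(h)\in[0,\infty]$ be the Kullback–Leibler divergence of the law of $\xi+h$ with respect to $F$. Put
$$I=\sup_{\varphi\in C_c^\infty}\frac{(\mathbf E\varphi'(\xi))^2}{\mathbf E\varphi(\xi)^2},\qquad b=\limsup_{|s|\to\infty}\frac{2\Lambda(s)}{s^2}.$$
The number $I$ is finite exactly when $F$ has an absolutely continuous density $p$ with $\int p'^2/p<\infty$, and it then equals this integral (Huber (1981), Section 4.4). We use $1/\infty=0$ and $1/0=\infty$. Our tail condition is
$$\lim_{|h|\to\infty}\frac{h^2}{2K(h)}=b.\tag{T}$$
By Lemma 3.1 below it holds whenever $b=0$, that is, for all tails lighter than Gaussian. It also holds for finite normal mixtures, where $\log p(x)=-x^2/(2b)+O(1+|x|)$.

Let $\psi$ run through the orthonormal Haar basis of $L^2([0,\infty)^d)$. Each dyadic cube $J$ supports $2^d-1$ of these functions, with values $\pm|J|^{-1/2}$. Put $B(g)=\sum_\psi|\langle g,\psi\rangle|^\tau$. A *step function* is a nonzero finite linear combination of indicators of dyadic cubes. With $\sup\emptyset=0$, define for $t>0$
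$$\rho(t)=\max\Big\{\Big(\frac{2t}I\Big)^r,\ \sup\Big\{\frac{\|g\|_2^2}{B(g)}:\ g\text{ a step function},\ \int K(g(x))\,dx\le t\Big\}\Big\}$$
and $\Phi(t)=\rho(t)^{1/r}/(2t)$. Dilation of $g$ shows that $\Phi(2^dt)=\Phi(t)$.

**Theorem 2.1** *Assume (1) and (T). Then $\Phi$ is finite and continuous, and*
$$v_l=\Phi(r\log n)+o(1),\qquad l\to\infty.$$

**Remarks.** (i) Neither symmetry nor a density is required. The estimators in the proof depend on $F$ and $\alpha$. We make no claim about their computational cost.

(ii) The increments of $\log\log n$ tend to zero, so the limit points of $v_l$ fill the interval $[\min\Phi,\max\Phi]$.

**Corollary 2.2** *Assume (1) and (T), and put $v=\max\{1/I,\ \sup_{h\ne0}h^2/(2K(h))\}$.*

*(a) We have $cv\le\Phi\le v$ with $c=c(d,\tau)>0$. If $F$ is symmetric, then $\max\Phi=v$.*

*(b) If $\xi$ is bounded, then $v_l\to1/I$.*

*(c) If $K$ is finite, even and convex, and $K^{-1}$ is its inverse on $[0,\infty)$, then*
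$$\Phi(t)=\max\Big\{\frac1I,\ \sup_{j\in\mathbb Z}\frac{K^{-1}(2^{dj}t)^2}{2^{dj+1}t}\Big\}.$$

**Example.** Let $p(x)$ be proportional to $\exp(-|x|-ax^4)$, $a>0$. Then $b=0$, $I=2p(0)+12a\sigma^2$, and $K$ is even and convex. For $h>0$,
$$K(h)=2\int_0^h(h-x)p(x)\,dx+a(h^4+6\sigma^2h^2).$$
Thus $K(h)=Ih^2/2-p(0)h^3/3+O(h^4)$ as $h\downarrow0$. The function $h^2/(2K(h))$ is analytic on $(0,\infty)$, tends to $1/I$ and $0$ at the two ends, and exceeds $1/I$ for small $h$. It therefore attains its maximum $v$ on a finite set $H$. If no $2^{dj}t$ lies in $K(H)$, part (c) gives $\Phi(t)<v=\max\Phi$. Hence *$v_l$ has no limit.*

As $a\to0$ we have $I\to1$ and $\sigma^2\to2$, while the choice $h=a^{-1/3}$ gives $v\ge(1/4-o(1))a^{-1/3}$. So $\liminf v_l$ can exceed both $1/I$ and $\sigma^2$ by an arbitrarily large factor.

**Threshold and quantization estimators.**

Call an estimator *monotone* if it applies a nondecreasing function to each empirical Haar coefficient. The function may depend on the coefficient and on $l$. Hard thresholding, soft thresholding and quantization are examples. Define $v_l^*$ like $v_l$, with the infimum restricted to monotone estimators.

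**Theorem 2.3** *Let $F$ be symmetric and satisfy (1). Then $\limsup v_l^*=G$ and $\liminf v_l^*\ge2^{-d}G$. If (T) also holds, then $\limsup v_l<G$ if and only if $b<G$.*

**The limit of improvement.**

**Theorem 2.4** *For every nondegenerate $F$ there is $c>0$ such that $\mathbf R_l\ge cn^{-r}$ for large $l$. If $\mathbf P(\xi=\pm1)=1/2$, then $\mathbf R_l\le Cn^{-r}$.*

Thus at most the logarithm can be removed from the bound of [7]. For symmetric Bernoulli noise it can be removed, but not by a monotone estimator.

## 3 Proofs.

Dilate the image so that the pixels become unit cubes. The $L^2$ norm $\|\cdot\|$ is then the Euclidean norm, and the ball becomes $\sum|\theta|^\tau\le S=M^\tau n^{1-r}$ in terms of the Haar coefficients $\theta$. Put $t=r\log n$, so that $n\mathbf R_l=S(2tv_l)^r$.

Let $\bar g_J$ be the mean of $g$ on $J$, and let $B_J(g)$ be the part of $B(g)$ coming from the $\psi$ supported in $J$. Let $P_L$ denote averaging over dyadic cubes of volume $L$. The functional $B^{1/\max(1,\tau)}$ is subadditive, and
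$$\|g\|^\tau\le B(g),\qquad \|g\|^2/B(g)\le\sup_\psi|\langle g,\psi\rangle|^{2r}\le\|g\|^{2r},\tag{2}$$
$$B\Big(\sum_{|J|=L}a_JL^{-1/2}\mathbf 1_J\Big)\le C\sum|a_J|^\tau,\tag{3}$$
$$\int|g-P_Lg|^\tau\le L^rB(g-P_Lg).\tag{4}$$
In (3), the cubes of volume $2^{dj}L$ contribute at most $2^d2^{dj((\tau-1)_+-\tau/2)}\sum|a_J|^\tau$, which is summable in $j$. The coefficient of the constant function on the image obeys the same bound. Inequality (4) follows from Hölder's inequality and (2) on each cube.

**The variational problem.**

On $[-\infty,\infty]$ define $\kappa(h)=K(h)/h^2$, with $\kappa(0)=I/2$ and $\kappa(\pm\infty)=1/(2b)$. A *minorant* is a continuous function $q:[-\infty,\infty]\to(0,\infty)$ with $q<\kappa$. We write $k(h)=h^2q(h)$ and $k[g]=\int k(g)$.

**Lemma 3.1** *The function $\kappa$ is positive and lower semicontinuous. For every minorant there are a constant $C$ and functions $\varphi_h$, $h\in\mathbb R$, such that*
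$$\mathbf Ee^{\varphi_h(\xi)}\le1,\qquad \mathbf E\varphi_h(\xi+h)\ge k(h),\qquad \mathrm{Lip}(\varphi_h)\le C|h|.\tag{5}$$

*Proof.* Positivity is clear. Fix $h_0$ and $\nu>0$ with $1/(2\nu)<\kappa(h_0)$. We obtain (5) near $h_0$ with $h^2/(2\nu)$ in place of $k(h)$.

If $h_0=\pm\infty$, then $\nu>b$, and $\varphi_h(x)=hx/\nu-h^2/(2\nu)$ works.

If $h_0=0$, choose $\varphi\in C_c^\infty$ with $\mathbf E\varphi'(\xi)=1$ and $\mathbf E\varphi(\xi)^2<\nu$. Put $\varphi_h=h\varphi/\nu-\log\mathbf Ee^{h\varphi(\xi)/\nu}$. For small $h$,
$$\mathbf E\varphi_h(\xi+h)=\frac{h^2}{\nu}-\frac{h^2\,\mathrm{Var}\,\varphi(\xi)}{2\nu^2}+O(|h|^3)\ge\frac{h^2}{2\nu}.$$

For other $h_0$ use the Donsker–Varadhan formula: $K(h_0)$ is the supremum of $\mathbf E\varphi(\xi+h_0)$ over bounded Lipschitz $\varphi$ with $\mathbf Ee^{\varphi(\xi)}\le1$. One such $\varphi$ serves for all $h$ near $h_0$.

The entropy inequality gives $K(h)\ge\mathbf E\varphi_h(\xi+h)$, which proves lower semicontinuity. Finally, take $1/(2\nu)>q(h_0)$ at each $h_0$ and pass to a finite cover of $[-\infty,\infty]$. This gives (5). □

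**Lemma 3.2** *Let $g\in L^2$, $0<B(g)<\infty$ and $\int K(g)\le s$. There are step functions $g'$ with $\int K(g')<s$ and $B(g-g')$ arbitrarily small.*

*Proof.* Write $g\mathbf 1_J=(g-\bar g_J)\mathbf 1_J+\bar g_J\mathbf 1_J$. The first term is the Haar series of $g$ restricted to the $\psi$ supported in $J$. By (3), the second has $B\le C(|J|^{1/2}|\bar g_J|)^\tau$, which tends to zero as $|J|\to0$ or $\infty$.

We may therefore restrict $g$ to a large cube, and then set it to zero on a small cube on which it does not vanish a.e. So assume that $g$ has bounded support and $(1+\eta)\int K(g)<s$ for some $\eta>0$.

By Markov's inequality, every cube $J$ of volume $L$ contains a point $x_J$ at which $K(g)$ is at most $1+\eta$ times its mean on $J$, and $|g-\bar g_J|^\tau$ is at most $C_\eta$ times its mean. Let $g'=g(x_J)$ on $J$. Then $\int K(g')<s$. By (3) and (4), $B(g'-P_Lg)\le CC_\eta B(g-P_Lg)$, and $B(g-P_Lg)\to0$ as $L\to0$. □

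For a minorant $q$, let $\rho_q(s)$ be the supremum of $\|g\|^2/B(g)$ over step functions with $k[g]\le s$. Using (2), and multiples of Haar functions with large support, we get
$$(s/q(0))^r\le\rho_q(s)\le(s/\min q)^r,\qquad \rho\le\rho_q.\tag{6}$$
By Lemma 3.1 there are minorants $q_m\uparrow\kappa$. The next proof extracts one wavelet profile, following the method of Jaffard (1999).

**Lemma 3.3** *Assume (T). If $s_m\to s>0$, then $\limsup\rho_{q_m}(s_m)\le\rho(s)$.*

*Proof.* Suppose that along a subsequence there are step functions with $k_m[g_m]\le s_m$ and $\|g_m\|^2\ge\rho'B(g_m)$, where $\rho'>0$. We show that $\rho'\le\rho(s)$, passing to further subsequences freely.

The norms $\|g_m\|$ are bounded, hence so are the $B(g_m)$. By (2) the norms are also bounded away from zero. List the coefficients $\theta_{m,j}$ of $g_m$ by decreasing modulus, so that $|\theta_{m,j}|\le Cj^{-1/\tau}$. We may assume $\theta_{m,j}\to\theta_j$. Dominated convergence and Fatou's lemma give
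$$\sum\theta_j^2\ge\rho'\sum|\theta_j|^\tau>0.\tag{7}$$
We may also assume that, for all $j,j'$, the distance between the two supports in the tree of dyadic cubes converges, possibly to infinity. Finiteness of the limit is an equivalence relation on the indices. Some equivalence class satisfies (7) by itself. Fix one index of this class, and let $L_m$ be the volume of its cube.

Digitwise addition modulo 2 of a fixed point preserves measure and permutes the Haar functions up to sign. So we may place this cube at the origin. Put $\tilde g_m(x)=L_m^{1/2}g_m(L_m^{1/d}x)$. We may assume that $L_m\to L\in[0,\infty]$. Since the tree is locally finite, we may also assume that each index of the class eventually belongs to a fixed Haar function in the expansion of $\tilde g_m$, with a fixed sign.

Then $\tilde g_m$ converges weakly to a function $g$ whose nonzero coefficients are, up to sign, the nonzero $\theta_j$ of the class. Hence $\|g\|^2\ge\rho'B(g)>0$. The means on dyadic cubes converge, so (4) gives local convergence in measure. We may thus assume convergence a.e.

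If $h_m\to h$, then $\liminf q_m(h_m)\ge\kappa(h)$. Fatou's lemma yields
$$\int_{g\ne0}g^2\kappa(g/\sqrt L)\le\liminf\int\tilde g_m^2\,q_m(\tilde g_m/\sqrt{L_m})=\liminf k_m[g_m]\le s .$$
If $0<L<\infty$, undo the dilation and apply Lemma 3.2. If $L=\infty$, then (2) gives $\rho'\le(2s/I)^r\le\rho(s)$. If $L=0$, it gives $\rho'\le(2sb)^r$. This is at most $\rho(s)$ by (T), as multiples of Haar functions with small support show. □

Lemma 3.2 shows that the nondecreasing function $\rho$ is left continuous. Lemma 3.3 and (6) show that it is finite and right continuous.

**Lower bounds.**

We use the sparse two-point prior of Donoho and Johnstone (1994), with a whole pattern in place of a single coefficient.

**Lemma 3.4** *Fix $0<\delta<r/2$. For each $l$ let $g$ be a vector on a dyadic cube $J$ of $L\le n^\delta$ pixels, with $\|g\|^2\asymp t$, $B(g)\asymp t^{\tau/2}$ and $\sqrt L\,\bar g_J=O(1)$. Let $D\in[0,\infty]$ be the likelihood ratio of $g+\xi$ to $\xi$ on $J$, evaluated at $g+\xi$. If $\mathbf P(D\le n^{r-2\delta})\to1$, then*
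$$n\mathbf R_l\ge(1-o(1))S\|g\|^2/B(g).$$

*Proof.* Fix $\eta\in(0,1)$. On each of the $N=n/L$ cubes of volume $L$, independently place a copy of $g$ with probability $\pi$, where $N\pi=(1-\eta)S/B(g)$. For large $l$ we have $\pi\le n^{\delta-r}$. The Bayes risk is therefore
$$N\pi\|g\|^2\,\mathbf E\frac{1-\pi}{1-\pi+\pi D}=(1-o(1))N\pi\|g\|^2 .$$
By (3), an image with $m$ copies has $\sum|\theta|^\tau\le m(B(g)+O(1))$. By Chernoff's inequality the prior leaves the ball with probability at most $\exp(-cS/B(g))$.

Projecting an estimator onto the convex hull of the prior's support does not increase its loss on that support, and bounds the loss there by $N\|g\|^2$. The exceptional images thus contribute $o(1)$. Let $\eta\to0$. □

**Lemma 3.5** *We have $\liminf v_l\ge1/I$.*

*Proof.* Let $I<\infty$. Then $\omega=\sqrt p$ is absolutely continuous and $\int\omega'^2=I/4$. Fix $0<\eta<1/2$ and $0<\delta<r\eta^2/2$, and put $\mu^2=2(1-\eta)t/I$.

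Since $p$ may vanish, the scale has to be chosen with care. We use a maximal function estimate of the kind found in Nguyen (2006). By the Hardy–Littlewood inequality,
$$Y=\sup_{h\ne0}\frac{|\omega(\xi+h)-\omega(\xi)|}{|h|\,\omega(\xi)}$$
has a finite second moment. Summing over the powers $L$ of $2^d$ in $[n^{\delta/2},n^\delta]$ gives
$$\sum_LL\,\mathbf P(\mu Y>\eta\sqrt L)\le2(\mu/\eta)^2\,\mathbf E[Y^2;\ \mu Y>\eta n^{\delta/4}]=o(l).$$
The number of terms has order $l$, so we can choose an $L$ whose term is $o(1)$.

Take $g=\mu\psi$ on a cube of $L$ pixels and put $\Delta_i=\omega(\xi_i+g_i)/\omega(\xi_i)-1$. With probability tending to one, all $|\Delta_i|\le\eta$. In that case
$$\log D=-2\sum\log(1+\Delta_i)\le-2\sum\Delta_i+(1+2\eta)\sum\Delta_i^2 .$$
Moreover
$$\mathbf E\Delta_i^2\le\|\omega(\cdot+g_i)-\omega\|^2=-2\mathbf E\Delta_i\le\mu^2I/(4L).$$
The first sum therefore differs from its mean by $O_P(\mu)$. The variables $L\Delta_i^2/\mu^2$ are dominated by copies of $Y^2$, so by the weak law of large numbers the second sum differs from its mean by $o_P(\mu^2)$. Thus $\log D\le(1-\eta^2)t+o_P(t)$. Apply Lemma 3.4 and let $\eta\to0$. □

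**Upper bounds.**

Write the empirical coefficients as $w_\psi=\theta_\psi+z_\psi$. Each $z_\psi$ satisfies (1). Let $\mu^2\asymp t$, and let $L_0$ be the least power of $2^d$ exceeding $\mu^{30/\tau}$. Dyadic cubes of $L_0$ pixels are called *blocks*.

If $\psi$ is supported in a block, let $J(\psi)$ be that block. Otherwise call $\psi$ *coarse* and let $J(\psi)$ be its support. A block $J$ is *active* if
$$\|(f-\bar f_J)\mathbf 1_J\|^2>\mu^{2r}B_J(f).$$

Choose $C_0\ge1$ with $\mathbf E[z_\psi^2;|z_\psi|>C_0\mu/2]\le n^{-2}$. Given events $A_\psi$ determined by $y$, keep $w_\psi$ if $|w_\psi|>C_0\mu$, or if $|w_\psi|>\mu/2$ and $A_\psi$ occurs. Otherwise replace it by zero. The constant coefficient is always kept, at a cost of $\sigma^2$.

**Lemma 3.6** *Suppose that, uniformly in $f$ and $\psi$, and for some fixed $\gamma>0$:*

*(A) $\mathbf P(A_\psi)=O(n^{-r-\gamma})$ if $B_{J(\psi)}(f)\le1$;*

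*(B) $\mathbf P(A_\psi)\to1$ if $|\theta_\psi|>\mu$ and either $J(\psi)$ is an active block, or $\psi$ is coarse and $B_{J(\psi)}(f)\le\mu^5$.*

*Then this estimator has risk at most $S\mu^{2r}+o(S)$ on the ball.*

*Proof.* We first bound $\sum\mathbf E[z_\psi^2;\psi\text{ kept}]$, splitting the coefficients into three groups.

- Those with $|\theta_\psi|>\mu/4$ contribute $O(S\mu^{-\tau})$.
- Among the others, at most $(2^dl+L_0)S$ have $B_{J(\psi)}(f)>1$. Each contributes at most $\mathbf E[z_\psi^2;|z_\psi|>\mu/4]\le n^{-c}$.
- Each remaining one contributes at most $n^{-2}+C_0^2\mu^2\mathbf P(A_\psi)$.

By (A) the total is $o(S)$.

Next consider $\sum\theta_\psi^2\,\mathbf P(\psi\text{ deleted})$. An inactive block $J$ contributes at most $\mu^{2r}B_J(f)$. Outside the inactive blocks, a term is at most $\mu^{2r}|\theta_\psi|^\tau$ for large $l$ in each of the following cases:

- $|\theta_\psi|\le\mu$;
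- $|\theta_\psi|>2C_0\mu$, because deletion then forces $|z_\psi|>|\theta_\psi|/2$;
- $\mu<|\theta_\psi|\le2C_0\mu$ and (B) applies, because deletion then has probability $o(1)$.

The remaining terms are coarse and have $B_{J(\psi)}(f)>\mu^5$. There are at most $2^dlS\mu^{-5}$ of them, each $O(\mu^2)$, so their sum is $o(S)$. □

**Lemma 3.7** *For every minorant $q$ and $\epsilon>0$, we have $n\mathbf R_l\le S\rho_q((1+\epsilon)t)+o(S)$.*

*Proof.* Define $\mu$ by $\mu^{2r}=\rho_q((1+\epsilon)t)$. By (6), $\mu^2\asymp t$ and $\mu^2q(0)\ge(1+\epsilon)t$. We construct events satisfying (A) and (B). Work on $J=J(\psi)$, and put $L=|J|$, $u=(f-\bar f_J)\mathbf 1_J$ and $Z=\sqrt L\,\bar\xi_J$. Note that $\|u\|^\tau\le B(u)=B_J(f)$.

*Coarse coefficients.* Since $q(0)<I/2$, there is $\varphi\in C_c^\infty$ with $\mathbf E\varphi'(\xi)=1$ and $\mathbf E\varphi(\xi)^2<1/(2q(0))$. Put
$$U=\sum_{i\in J}\psi_i\varphi(y_i-\bar y_J),\qquad A_\psi=\{|U|>\mu-\sqrt\mu\}.$$
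With $\zeta_i=\varphi'(\xi_i)-1$, Taylor's formula gives
$$U=\theta_\psi+\sum\psi_i\varphi(\xi_i)+\sum\psi_i\zeta_iu_i-\frac Z{\sqrt L}\sum\psi_i\zeta_i+O\Big(\frac{\|u\|^2+Z^2}{\sqrt L}\Big).$$
Let $B_J(f)\le\mu^5$. By (1) and Hoeffding's inequality, outside an event of probability $O(e^{-c\mu^4})$ we have
$$|Z|\le\mu^2,\qquad\Big|\sum\psi_i\zeta_i\Big|\le\mu^2,\qquad\Big|\sum\psi_i\zeta_iu_i\Big|\le\mu^2\|u\|/\sqrt L.$$
The last three terms of $U$ are then $O(\mu^{10/\tau}L_0^{-1/2})=o(1)$.

The sum $\sum\psi_i\varphi(\xi_i)$ has mean zero, variance below $1/(2q(0))$, and summands of size $o(1/\mu)$. Chebyshev's inequality gives (B). If $B_J(f)\le1$, Bernstein's inequality gives $\mathbf P(A_\psi)\le\exp(-(1-o(1))q(0)\mu^2)$, which proves (A).

*The test on a block.* Let $\mathcal G$ be the set of vectors $g$ on $J$ such that $k[g]\ge(1+\epsilon/2)t$ and every nonzero coefficient of $g$ is an integer of modulus at least $\sqrt\mu/2$. Here coefficients are taken in the Haar basis of $J$, including its normalized constant. For fixed $a>0$,
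$$\sum_{g\in\mathcal G}e^{-a\|g\|^2}\le\Big(1+2\sum_{j\ge\sqrt\mu/2}e^{-aj^2}\Big)^{L_0}\to1.\tag{8}$$
Put $T_g(x)=\sum_i\varphi_{g_i}(x_i)$, with the functions from (5). Then $T_g$ is $C\|g\|$-Lipschitz, and $k[g]\asymp\|g\|^2\ge c\mu^2$ on $\mathcal G$.

Choose $\delta>0$ with $(1-3\delta)(1+\epsilon/2)>1$. For all $\psi$ in the block, let $A_\psi$ be the following event: for every $\lambda\in L^{-1/2}\mathbb Z$ with $|\lambda-\bar y_J|\le\mu^{3/2}L^{-1/2}$, some $g\in\mathcal G$ satisfies
$$T_g(y-\lambda)\ge(1-\delta)k[g].$$
We may disregard the event $|Z|>\mu^{3/2}/2$, which has probability $O(n^{-2})$.

*Verification of (A).* Let $B_J(f)\le1$. The grid point $\lambda$ nearest to $\bar f_J$ is among those tested, and $\|f-\lambda\|\le2$ on $J$. So $A_\psi$ implies that $T_g(\xi)\ge(1-2\delta)k[g]$ for some $g\in\mathcal G$. By (5) and (8), this has probability at most
$$\sum_{g\in\mathcal G}e^{-(1-2\delta)k[g]}\le2e^{-(1-3\delta)(1+\epsilon/2)t}.$$

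*Verification of (B).* Let $J$ be active. The definition of $\mu$ gives $k[u]>(1+\epsilon)t$, and (2) gives $\|u\|>\mu$. Fix a grid point with $|\lambda-\bar f_J|\le2\mu^{3/2}L^{-1/2}$. On $J$ put $x=f-\lambda=u+\beta$, where $\beta=o(1)$ is a constant.

Obtain $g$ from $x$ by deleting the coefficients of modulus at most $\sqrt\mu$ and rounding the others to integers. Since $J$ is active,
$$\|x-g\|^2\le2\mu^rB(u)+\mu=o(\|x\|^2).\tag{9}$$

We check that $g\in\mathcal G$. For each $\eta>0$ there is $C_\eta$ such that
$$|k(h)-k(h')|\le\eta h^2+C_\eta(h-h')^2.\tag{10}$$
Indeed, use the continuity of $q$ on $[-\infty,\infty]$ when $h'/h$ is near 1, and its boundedness otherwise. By (9) and (10), $k[g]=k[x]+o(\|x\|^2)$.

The function $e(h)=k(h)-q(0)h^2$ satisfies $|e(h+\beta)-e(h)|=o(h^2+\beta^2)$ uniformly in $h$ as $\beta\to0$. For $|h|\le\sqrt{|\beta|}$ this follows from $e(h)=o(h^2)$, and for larger $|h|$ from (10). As $\sum(u_i^2+\beta^2)=\|x\|^2\ge\|u\|^2$, we obtain $k[x]\ge k[u]-o(\|x\|^2)$. Hence $(1+o(1))k[g]\ge k[u]$, and $g\in\mathcal G$.

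By (5), $T_g(\xi+g)$ has mean at least $k[g]$ and variance $O(\|g\|^2)$. By (9) it differs from $T_g(y-\lambda)=T_g(\xi+x)$ by $o(k[g])$. So the required inequality fails at this $\lambda$ with probability $O(\mu^{-2})$. There are $O(\mu^{3/2})$ such grid points, and they include all those tested. This proves (B). □

**Proof of Theorem 2.1.** Continuity was shown above. It suffices to treat subsequences on which $t=2^{dj}s_l$, with integers $j=j_l$ and $s_l\to s\in[1,2^d]$. By scaling and Lemma 3.7,
$$\limsup\frac{n\mathbf R_l}{2^{djr}S}\le\rho_q(s')$$
for every minorant $q$ and every $s'>s$. By Lemma 3.3 this upper limit is at most $\rho(s)$.

Conversely, let $g$ be a step function with $\int K(g)<s$. For large $l$, the function $g(2^{-j}\cdot)$ is constant on pixels and supported in $J=[0,2^{2j})^d$, and it satisfies the size conditions of Lemma 3.4. The variable $\log D$ is a sum of finitely many groups of i.i.d. integrable terms. The law of large numbers gives $\log D=(1+o_P(1))2^{dj}\int K(g)$. Thus Lemma 3.4 applies for small $\delta$, and the lower limit of $n\mathbf R_l/(2^{djr}S)$ is at least $\|g\|^2/B(g)$.

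By Lemmas 3.2 and 3.5, this lower limit is at least $\rho(s)$. Hence $v_l\to\Phi(s)=\lim\Phi(t)$. □

**Proof of Corollary 2.2.** (a) Since $\int K(g)\ge\|g\|^2/(2v)$, (2) gives $\Phi\le v$. Given $s>0$ and $h\ne0$ with $K(h)<\infty$, take $g=h\mathbf 1_J$ with $2^{-d}s<|J|K(h)\le s$. By (3), $\Phi(s)\ge ch^2/(2K(h))$. Also $\Phi\ge1/I$. If $F$ is symmetric, then $K$ is even, and $g=h|J|^{1/2}\psi$ gives $\Phi(|J|K(h))\ge h^2/(2K(h))$.

(b) For bounded noise, $K(h)=\infty$ for all $h\ne0$.

(c) If $\int K(g)\le s$, Jensen's inequality gives $|\langle g,\psi\rangle|\le|J|^{1/2}K^{-1}(s/|J|)$, where $J$ is the support of $\psi$. A multiple of $\psi$ attains equality. Now use (2). □

**Proof of Theorem 2.3.** In Lemma 3.6 take $\mu^2=2(1+\epsilon)Gt$ and $A_\psi=\{|w_\psi|>\mu-\sqrt\mu\}$. Conditions (A) and (B) follow from (1), and the estimator is hard thresholding. So $\limsup v_l^*\le G$.

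Let $\Lambda^*$ be the Legendre transform of $\Lambda$. By duality and symmetry, $G=\sup_{h>0}h^2/(2\Lambda^*(h))$. Fix $h>0$ with $\Lambda^*(h)<\infty$. Let $L$ be the largest power of $2^d$ with $L\Lambda^*(h)\le(1-\epsilon)t$, and now put $\mu=h\sqrt L$. Choose one $\psi$ for each cube of volume $L$. By Cramér's theorem, $\mathbf P(z_\psi\ge\mu)\ge n^{-r(1-\epsilon)-o(1)}$.

Suppose that at least half of the corresponding monotone functions are at least 1 at $\mu$. Then the risk at $f=0$ is at least $Sn^{r\epsilon-o(1)}$. Otherwise, put $\theta_\psi=\mu-\sqrt\mu$ at $\lfloor S\mu^{-\tau}\rfloor$ positions whose function is below 1 at $\mu$. Each of these is estimated by a number below 1 with probability tending to one.

In both cases the maximal risk is at least $(1-o(1))S\mu^{2r}$, so $v_l^*\ge Lh^2/(2t)-o(1)$. The ratio $L\Lambda^*(h)/((1-\epsilon)t)$ exceeds $2^{-d}$ and has upper limit 1. This proves the first assertion.

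Under (T) we have $\limsup v_l=v$ and $b\le v\le G$. It remains to show that $v=G$ implies $b=G$. If $v=G$, the lower semicontinuous function $\kappa$ attains its minimum $1/(2G)$ at some point $h$.

If $h=\pm\infty$, then $b=G$. If $h=0$, then $1/I=G\ge\sigma^2$, which forces $F$ to be Gaussian, and again $b=G$.

Otherwise put $s=h/G$. The divergence of the law of $\xi+h$ with respect to $e^{sx-\Lambda(s)}F(dx)$ is $K(h)-sh+\Lambda(s)\le0$, so the two laws coincide. Hence $\Lambda(x+s)=\Lambda(x)+\Lambda(s)+hx$ for all $x$. Iteration gives $\Lambda(js)\sim G(js)^2/2$, and $b=G$. □

**Proof of Theorem 2.4.** Choose $a$ so that the conditional law $F_0$ of $\xi$ given $|\xi|\le a$ is nondegenerate. Draw $f_i$ independently from $F_0$ on $\lfloor cS\rfloor$ pixels, and put $f_i=0$ elsewhere. By (3), $f$ lies in the ball if $c$ is small.

Reveal to the statistician which $|\xi_i|$ are at most $a$. At such a chosen pixel, $f_i$ and $\xi_i$ are i.i.d., so the Bayes estimate is $y_i/2$ and its risk is half the variance of $F_0$. Hence $n\mathbf R_l\ge c'S$.

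For Bernoulli noise we use local extremes, as Averkamp and Houdré (2005, Remark 3.6) did for smoother classes. For a pixel $i$, let $J$ be the smallest dyadic cube containing $i$ on which the oscillation of $y$ is at least 1. Put
$$\hat f_i=y_i-\mathrm{sign}\Big(y_i-\tfrac12\big(\max_Jy+\min_Jy\big)\Big),$$
and $\hat f_i=y_i$ if there is no such cube. Always $|\hat f_i-f_i|\le2$.

Let $J'$ be the smallest dyadic cube containing $i$ on which $\xi$ takes both values. If the oscillation of $f$ on $J'$ is below 1, then $J=J'$ and $\hat f_i=f_i$.

A cube on which $f$ oscillates by at least 1 has $B_J(f)\ge2^{-\tau}$, so each level contains at most $2^\tau S$ such cubes. A given cube of $L$ pixels equals $J'$ with probability at most $2^{1-L/2^d}$, and $J'$ fails to exist with probability $2^{1-n}$. Therefore
$$n\mathbf R_l\le4\cdot2^\tau S\sum_LL\,2^{1-L/2^d}+4n\,2^{1-n}=O(S).\qquad\square$$
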